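\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PC}{\mathcal{P}}
\newcommand{\OT}{\mathcal{T}_c}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Non-Uniqueness of Kantorovich Potentials in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
For the quadratic cost on $\RR^d$ and marginals with finite second moments, Kantorovich potentials are unique as soon as one marginal has full support. We show that this criterion fails in every infinite-dimensional separable Hilbert space, and we determine what replaces it in a Gaussian model. Let the source be the law of $Z+\xi b$, where $Z$ is a non-degenerate centered Gaussian vector, $\xi$ is an independent square-integrable scalar, and $b$ is fixed. We prove that the potentials are unique for all targets with finite second moment and a prescribed tail bound if and only if the law of $\xi$ has connected support or an explicit integral test is passed. The test weighs the tail bound against the cost of approximating $b$ in the Cameron--Martin space. For Brownian motion in $L^2[0,1]$ with a unit jump at time $1/2$ that occurs with probability $1/2$, target tails of order $\exp(-t^2/\log^\beta t)$ guarantee uniqueness exactly when $\beta\le2$. We also construct non-unique potentials for which both supports are the whole space and the target has arbitrarily light tails.
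\end{abstract}

\section{Introduction}

Optimal transport compares two probability distributions through the cheapest way of coupling them. When the data are curves or fields, the natural setting is a real separable Hilbert space $H$ with the cost $c(x,y)=|x-y|^2/2$, and this is the only cost that we consider. For measures $\mu,\nu\in\PC_2(H)$ with finite second moments, the transport cost has the primal and dual representations
\begin{equation}\label{eq:ot}
  \OT(\mu,\nu)=\min_{\pi\in\mathcal C(\mu,\nu)}\int c\dif\pi
  =\max_{f}\int f\dif\mu+\int f^c\dif\nu .
\end{equation}
Here $\mathcal C(\mu,\nu)$ is the set of couplings, $f^c(y)=\inf_x c(x,y)-f(x)$, and $f$ ranges over the $c$-concave functions, that is, over the $c$-transforms that are not identically $-\infty$ and do not take the value $+\infty$. The maximizers are the \emph{Kantorovich potentials}. They are called \emph{unique} if any two of them differ $\mu$-almost surely by a constant. This property governs the differentiability of $\OT$ in its arguments, and with it the asymptotic normality of plug-in estimators.

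Staudt, Hundrieser, and Munk (2022) showed that uniqueness is largely decided by the topology of the supports. On general Polish spaces, they link the potentials on different connected components under continuity and non-degeneracy assumptions. On a single component, they derive uniqueness from regularity in the interior of the support, which they establish for quickly growing costs on every locally compact complete geodesic space. For $H=\RR^d$, their Corollary~4 and Theorem~5 give uniqueness for all $\nu\in\PC_2(H)$ whenever $\supp\mu=H$. One may therefore ask whether local compactness is only a convenience of the proof.

We show that it is not. In infinite dimensions, a measure with full support can consist of pieces that are separated although each of them is dense. Whether the potentials on these pieces are linked depends on the tails of the target, and for Gaussian mixtures along a line we find the exact condition.

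Let $\gamma$ be a non-degenerate centered Gaussian measure on $H$ with Cameron--Martin space $(E,|\cdot|_E)$. The cost of approximating $b\in H$ from within $E$ is
\begin{equation}\label{eq:rho}
  \rho_b(\varepsilon)=\inf\big\{|h|_E\,\big|\,h\in E,\ |b-h|\le\varepsilon\big\},\qquad \varepsilon>0.
\end{equation}
A \emph{tail profile} is a non-decreasing function $q\colon[0,\infty)\to[1,\infty)$ such that $q(r)\le e^{K(1+r^2)}$ for some $K$ and all $r$. It defines the class of targets
\begin{equation}\label{eq:Pq}
  \PC_q=\big\{\nu\in\PC_2(H)\,\big|\,\nu\big(|y|>q(r)\big)\le e^{-r^2}\ \text{for all }r\ge0\big\}.
\end{equation}
Linear profiles describe sub-Gaussian tails. By Markov's inequality, every $\nu\in\PC_2(H)$ lies in $\PC_q$ for a profile of the form $q(r)=Me^{r^2/2}$.

\begin{theorem}\label{thm:main}
Let $\mu$ be the law of $Z+\xi b$, where $Z\sim\gamma$, $b\in H$, and $\xi$ is a square-integrable real random variable independent of $Z$. Let $q$ be a tail profile. The Kantorovich potentials between $\mu$ and $\nu$ are unique for every $\nu\in\PC_q$ if and only if the law of $\xi$ has connected support or
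\begin{equation}\label{eq:test}
  \int_0^\infty\frac{\mathrm dr}{1+\rho_b\big(\delta/q(r)\big)}=\infty\qquad\text{for all }\delta>0 .
\end{equation}
If neither condition holds, uniqueness fails for a purely atomic $\nu\in\PC_q$ with finite moments of all orders.
\end{theorem}

In Theorem~\ref{thm:main} the support of $\mu$ is always $H$ and the optimal plan is always unique. The failure is thus invisible to the topology of $\supp\mu$ and to the primal problem. It is not explained by the Cameron--Martin dichotomy either. If $b\notin E$, the translates of $\gamma$ along $b$ are mutually singular, and yet they may be linked for every target with finite cost (Example~\ref{ex:singular}). For Brownian motion with an optional jump, condition~\eqref{eq:test} reduces to $\int_0^\infty\mathrm dr/q(r)=\infty$. All sub-Gaussian targets then have unique potentials, while some sub-exponential targets do not (Example~\ref{ex:brownian}).

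Our second construction does not involve Gaussian measures. In infinite dimensions, it mixes an arbitrary fully supported $\mu_0\in\PC_2(H)$ with a small translate of itself and produces a fully supported target, with any prescribed unbounded tail profile, for which uniqueness fails (Theorem~\ref{thm:full}). The profiles that guarantee uniqueness for all fully supported sources are therefore exactly the bounded ones (Corollary~\ref{cor:bounded}).

Section~\ref{sec:related} places these results in the literature. Section~\ref{sec:potentials} provides two tools, one for comparing potentials and one for constructing them. Uniqueness is discussed in Section~\ref{sec:uniqueness}, first for Gaussian mixtures and then for general sources. Section~\ref{sec:interior} shows that our counterexamples have no interior regularity at all. The proofs of Theorems~\ref{thm:main} and~\ref{thm:full} occupy Section~\ref{sec:proofs}, and Appendix~\ref{app} collects routine arguments.

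\paragraph{Notation.}
We write $s_+=\max\{s,0\}$, and $T_\#\mu$ denotes the image of $\mu$ under a map $T$. The subdifferential $\partial\varphi$ of a convex function is identified with its graph. The covariance operator $C$ of $\gamma$ is injective, $E=C^{1/2}H$, and $|h|_E=|C^{-1/2}h|$. We set $\sigma(w)=|C^{1/2}w|$, which is the standard deviation of $\ip w\cdot$ under $\gamma$, and $\gamma_a=\gamma(\cdot-a)$. The following facts are standard (Bogachev, 1998, Chapter~2). The space $E$ is dense in $H$. Its closed unit ball $B_E$ is compact in $H$, and $\sup_{h\in B_E}\ip wh=\sigma(w)$. If $h\notin E$, then $\gamma_{a+h}$ and $\gamma_a$ are mutually singular. If $h\in E$, they are equivalent, and the Cameron--Martin formula gives
\begin{equation}\label{eq:cm}
  \big\|\mathrm d\gamma_{a+h}/\mathrm d\gamma_a\big\|_{L^3(\gamma_a)}=e^{|h|_E^2}.
\end{equation}

\section{Related work}\label{sec:related}

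The classical route to dual uniqueness identifies the gradient of a potential and integrates it over a connected open set; see Villani (2008, Remark~10.30) and Santambrogio (2015, Proposition~7.18). For unbounded targets, Bernton et al.\ (2022) and del Barrio et al.\ (2024) obtain the necessary local regularity from Gangbo and McCann (1996). Staudt et al.\ (2022) extend this regularity theory and treat disconnected supports, as do Yang et al.\ (2023) in a Euclidean setting. More recently, Ford (2026) proved uniqueness for $C^1$ costs on $\RR^d$, under an integrability condition, when one support is rectifiably connected and the other is bounded. He asks for which costs boundedness can be dropped. Our results address the analogous question in Hilbert spaces, not the one in $\RR^d$. Han and Zhu (2026) obtain stability, and hence uniqueness, on certain proper metric measure spaces with compactly supported targets.

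In Hilbert spaces, attention has centered on the primal problem. Existence and uniqueness of optimal maps are treated by Cuesta and Matr\'an (1989) and Ambrosio et al.\ (2008, Section~6.2). Gonz\'alez-Sanz et al.\ (2023) study monotone maps without moment assumptions and prove uniqueness for boundedly supported targets. Optimal maps between Gaussian measures can be unbounded operators; see Yun and Zemel (2025). Discontinuous potentials are therefore familiar, and so is the fact that information on a dense set need not determine a convex function (Benoist and Daniilidis, 2002). We are not aware of an earlier example of non-unique quadratic Kantorovich potentials with a fully supported source, or of a tail criterion that decides uniqueness.

Several ideas below are borrowed. Linking components through contact points follows Staudt et al.\ (2022), although our components are measures rather than sets. The function $\rho_b$ is, up to squaring, the decentering term in the concentration function of van der Vaart and van Zanten (2008). It also governs robust testing between translated Gaussians (Bhagoji et al., 2019). The recursion in Lemma~\ref{lem:descent} is modeled on the method of Frank and Wolfe (1956). Summing subgradient inequalities along chains goes back to Rockafellar (1966) and is used for dual uniqueness by Ford (2026).

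\section{Kantorovich potentials}\label{sec:potentials}

It is convenient to pass from $f$ to $\varphi=|\cdot|^2/2-f$. If $f$ is a Kantorovich potential, we call $\varphi$ a \emph{Brenier potential}. Uniqueness means the same for both. The following standard description is proved in the appendix.

\begin{lemma}\label{lem:convex}
Let $\mu,\nu\in\PC_2(H)$. Every Brenier potential $\varphi$ is proper, convex, lower semicontinuous, and $\mu$-integrable, and $\supp\pi\subset\partial\varphi$ for every optimal plan $\pi$. Conversely, if $\varphi$ is proper, convex, and lower semicontinuous and some $\pi\in\mathcal C(\mu,\nu)$ is concentrated on $\partial\varphi$, then $\pi$ is optimal and $\varphi$ is a Brenier potential.
\end{lemma}

We also use Theorem~6.2.10 of Ambrosio et al.\ (2008). It states that if $\mu,\nu\in\PC_2(H)$ and $\mu$ vanishes on every Borel set that is null for all non-degenerate Gaussian measures, then the optimal plan is unique and equals $(\mathrm{id},T)_\#\mu$ for a Borel map $T$. The hypothesis holds for every mixture of translates of $\gamma$.

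\subsection{Averaging}

Brenier potentials may be discontinuous everywhere, so we compare them after averaging. Define
\[
  G_\varphi(v)=\int\varphi(z+v)\,\gamma(\mathrm dz),\qquad v\in H.
\]
Since $\varphi$ has a continuous affine minorant, $G_\varphi$ is a well-defined convex function with values in $(-\infty,\infty]$. It is lower semicontinuous by Fatou's lemma. The tails of the target control its slopes along Cameron--Martin directions.

\begin{lemma}[Averaged potentials]\label{lem:average}
Let $\mu=\int\gamma_a\,m(\mathrm da)$ for some $m\in\PC_2(H)$, let $q$ be a tail profile, and let $\nu\in\PC_q$. For any two Brenier potentials $\varphi$ and $\psi$ there is a Borel set $A$ with $m(A)=1$ such that, for each $a\in A$,
\begin{enumerate}
\item[1)] $\varphi-\psi$ is $\gamma_a$-almost surely equal to a constant $\kappa(a)$,
\item[2)] $G_\varphi$ and $G_\psi$ are finite on $a+E$, where they satisfy $G_\varphi-G_\psi=\kappa(a)$,
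\item[3)] there is $\Lambda_a\ge1$ such that, for all integers $n\ge1$ and all $h\in E$ with $|h|_E\le n$, the functions $G_\varphi$ and $G_\psi$ have a common subgradient at $a+h$ of norm at most $\Lambda_a\,q(4n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $T$ be the optimal map. Let $A$ consist of all $a$ such that $T(x)\in\partial\varphi(x)\cap\partial\psi(x)$ for $\gamma_a$-almost all $x$, such that $T\in L^2(\gamma_a)$, and such that
\[
  K_a=\sum_{n\ge1}e^{n^2/2}\,\gamma_a\big(|T|>q(n)\big)<\infty .
\]
Since $\int K_a\,m(\mathrm da)\le\sum_ne^{-n^2/2}$ by \eqref{eq:Pq}, Fubini's theorem and Lemma~\ref{lem:convex} give $m(A)=1$. Fix $a\in A$.

In an eigenbasis $(e_k)$ of $C$, the measure $\gamma_a$ is a product of non-degenerate Gaussian laws on $\RR$. On almost every line parallel to $e_k$, the restrictions of $\varphi$ and $\psi$ are thus convex functions with a common subgradient at Lebesgue-almost every point. They are finite on the whole line and differ there by a constant. Consequently, integrating out the $k$-th coordinate leaves $\arctan(\varphi-\psi)$ unchanged almost surely, for every $k$. Kolmogorov's zero-one law yields the first assertion.

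Let $h\in E$, so that $\gamma_{a+h}$ and $\gamma_a$ have the same null sets. If $\varphi(x_0)<\infty$, then $\varphi(x)\le\varphi(x_0)+|T(x)|\,|x-x_0|$ almost surely. The right-hand side is $\gamma_{a+h}$-integrable, by \eqref{eq:cm} and H\"older's inequality with exponents $2$, $6$, and $3$. The same applies to $\psi$, which proves the second assertion.

Averaging the inequality $\varphi(z+v)\ge\varphi(z+a+h)+\ip{T(z+a+h)}{v-a-h}$ over $z\sim\gamma$ shows that $\int T\dif\gamma_{a+h}$ is a subgradient of $G_\varphi$ at $a+h$, and likewise of $G_\psi$. If $|h|_E\le n$, H\"older's inequality with the same exponents gives
\[
  \int|T|\dif\gamma_{a+h}
  \le q(4n)+\|T\|_{L^2(\gamma_a)}\,\gamma_a\big(|T|>q(4n)\big)^{1/6}e^{n^2}
  \le q(4n)+\|T\|_{L^2(\gamma_a)}K_a^{1/6},
\]
because $\gamma_a(|T|>q(4n))\le K_ae^{-8n^2}$. Since $q\ge1$, the third assertion follows.
\end{proof}

\subsection{Separation}

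Non-uniqueness arises when a sequence of linear functionals splits the source into two classes in the limit. The next lemma turns such a sequence into a transport problem. The increments of the sequence are divided into positive and negative parts, and small increments are discarded. This keeps the slopes finite, while a summability condition keeps the discarded amount below the gap between the classes.

\begin{lemma}[Separation]\label{lem:separation}
Let $\mu\in\PC_2(H)$. For $n\ge n_0$, let $w_n\in H$, $d_n=w_{n+1}-w_n$, and $\eta_n>0$ with $\sum_n\eta_n\le1/4$. Assume that $\mu$-almost every $x$ satisfies $|\ip{d_n}x|\le\eta_n$ for all but finitely many $n$, so that $\ell(x)=\lim_n\ip{w_n}x$ exists. Assume further that $X_0=\{\ell\le0\}$ and $X_1=\{\ell\ge1\}$ have positive masses with sum one, and set
\begin{equation}\label{eq:T}
  T(x)=\begin{cases}
  -\sum_nd_n\,\ind\{\ip{d_n}x<-\eta_n\}&\text{on }X_0,\\[0.5ex]
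  w_{n_0}+\sum_nd_n\,\ind\{\ip{d_n}x>\eta_n\}&\text{on }X_1.
  \end{cases}
\end{equation}
Let $g$ be proper, convex, and lower semicontinuous, let $S$ be a Borel map with $S(x)\in\partial g(x)$ for $\mu$-almost all $x$, and let $\lambda>0$. If $\nu=(\lambda(T+S))_\#\mu$ lies in $\PC_2(H)$, then there are Brenier potentials $\varphi^t$, $|t|\le1/4$, between $\mu$ and $\nu$ with
\begin{equation}\label{eq:family}
  \varphi^t-\varphi^0=\lambda t\,\ind_{X_1}\qquad\mu\text{-almost surely}.
\end{equation}
In particular, the Kantorovich potentials are not unique.
\end{lemma}

\begin{proof}
The functions
\[
  \varphi_0(x)=\sum_n\big(-\ip{d_n}x-\eta_n\big)_+,\qquad
  \varphi_1(x)=\ip{w_{n_0}}x-\frac12+\sum_n\big(\ip{d_n}x-\eta_n\big)_+
\]
are convex and lower semicontinuous, since all summands are non-negative, convex, and continuous. At almost every $x$, both sums have only finitely many non-zero terms. Adding subgradient inequalities term by term shows that $T(x)\in\partial\varphi_j(x)$ for almost all $x\in X_j$, $j\in\{0,1\}$.

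For all $s\in\RR$ and $\eta>0$ we have $|(s-\eta)_+-(-s-\eta)_+-s|\le\eta$. Summing over $n$ gives
\[
  \big|\varphi_1-\varphi_0-(\ell-\tfrac12)\big|\le\tfrac14\qquad\text{almost surely}.
\]
Hence $\varphi_1-\varphi_0\le-1/4$ on $X_0$ and $\varphi_1-\varphi_0\ge1/4$ on $X_1$, almost surely. For $|t|\le1/4$, define
\[
  \varphi^t=\lambda\big(g+\max\{\varphi_0,\varphi_1+t\}\big).
\]
The maximum is attained by $\varphi_0$ on $X_0$ and by $\varphi_1+t$ on $X_1$, which gives \eqref{eq:family}. A subgradient of the function that attains the maximum is also a subgradient of the maximum. Thus $\lambda(T+S)(x)\in\partial\varphi^t(x)$ almost surely, and Lemma~\ref{lem:convex} applies.
\end{proof}

\section{Uniqueness}\label{sec:uniqueness}

\subsection{Gaussian mixtures}

By Lemma~\ref{lem:average}, the difference of two potentials is constant on almost every Gaussian component of a mixture. As for a disconnected support, the question is whether these constants agree.

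\begin{definition}[Bridgeable shifts]
Given a tail profile $q$, a vector $b\in H$ is \emph{$q$-bridgeable} if it satisfies \eqref{eq:test}.
\end{definition}

The function $\rho_b$ is finite and non-increasing, so the integrand in \eqref{eq:test} is non-increasing in $r$ and the integral may be replaced by a series. Because $\delta$ is arbitrary, the condition does not change if $q(r)$ is replaced by $\Lambda q(\Lambda' r)$ with constants $\Lambda\ge1$ and $\Lambda'>0$. Nor does it change if $b$ is replaced by $sb$ with $s\ne0$, since $\rho_{sb}(\varepsilon)=|s|\rho_b(\varepsilon/|s|)$. Every $b\in E$ is bridgeable, and so is every $b\in H$ if $q$ is bounded.

A lower semicontinuous convex function can be strictly smaller at a point $b$ than its lower limit along the dense subspace $E$. The divergence in \eqref{eq:test} rules out this gap.

\begin{lemma}[Absence of a gap]\label{lem:descent}
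Let $G\colon H\to(-\infty,\infty]$ be convex and lower semicontinuous, and let $L_n\ge1$ for $n\ge1$. Assume that $G$ has a subgradient of norm at most $L_n$ at every $h\in E$ with $|h|_E\le n$. If $G(b)<\infty$ and
\[
  \sum_{n\ge1}\frac1{1+\rho_b(\delta/L_n)}=\infty\qquad\text{for all }\delta>0,
\]
then there is a sequence in $E$ that converges to $b$ in $H$ and along which $G$ converges to $G(b)$.
\end{lemma}

\begin{proof}
Fix $\delta>0$ and put $\theta_n=1/(1+\rho_b(\delta/L_n))\in(0,1]$. Choose $k_n\in E$ with $|k_n-b|\le\delta/L_n$ and $|k_n|_E\le1/\theta_n$. Starting from $h_0=0$, define
\[
  h_n=(1-\theta_n)h_{n-1}+\theta_nk_n,\qquad z_n=(1-\theta_n)h_{n-1}+\theta_nb .
\]
By induction $|h_n|_E\le n$, so $G$ has a subgradient of norm at most $L_n$ at $h_n$. Since $|h_n-z_n|\le\theta_n\delta/L_n$, the subgradient inequality and convexity yield
\[
  G(h_n)\le G(z_n)+\theta_n\delta\le(1-\theta_n)\,G(h_{n-1})+\theta_n\big(G(b)+\delta\big).
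\]
We also have $|h_n-b|\le(1-\theta_n)|h_{n-1}-b|+\theta_n\delta$. The divergence of $\sum_n\theta_n$ implies $\prod_{j\le n}(1-\theta_j)\to0$, and therefore
\[
  \limsup_{n\to\infty}G(h_n)\le G(b)+\delta,\qquad\limsup_{n\to\infty}|h_n-b|\le\delta .
\]
Letting $\delta\to0$ along a sequence and using lower semicontinuity completes the proof.
\end{proof}

\begin{proposition}[Contact points]\label{prop:contact}
In the setting of Lemma~\ref{lem:average}, let $a\in A$ and $z\in H$. If $G_\varphi(z)$ and $G_\psi(z)$ are finite and $z-a$ is $q$-bridgeable, then $G_\varphi(z)-G_\psi(z)=\kappa(a)$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:descent} to $G_\varphi(a+\cdot)$ with $b=z-a$ and $L_n=\Lambda_aq(4n)$. It provides $v_j\in a+E$ with $v_j\to z$ and $G_\varphi(v_j)\to G_\varphi(z)$. By lower semicontinuity,
\[
  G_\psi(z)\le\liminf_{j\to\infty}G_\psi(v_j)=G_\varphi(z)-\kappa(a).
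\]
Exchanging $\varphi$ and $\psi$ gives the reverse inequality.
\end{proof}

This leads to a linking theorem for countable mixtures with arbitrary centers.

\begin{theorem}[Uniqueness, linked components]\label{thm:linked}
Let $\mu=\sum_{i\in I}p_i\gamma_{a_i}\in\PC_2(H)$ with $I$ at most countable and all $p_i>0$, and let $q$ be a tail profile. Call $i,j\in I$ linked if there is a point $z$ in the convex hull of the centers such that $z-a_i$ and $z-a_j$ are $q$-bridgeable. If any two indices are joined by a finite chain of links, then the Kantorovich potentials are unique for every $\nu\in\PC_q$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:average} with $m=\sum_ip_i\delta_{a_i}$. Every center lies in $A$, so $G_\varphi$ and $G_\psi$ are finite on the convex hull of the centers. If $i$ and $j$ are linked through $z$, Proposition~\ref{prop:contact} gives $\kappa(a_i)=G_\varphi(z)-G_\psi(z)=\kappa(a_j)$. Hence all $\kappa(a_i)$ coincide.
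\end{proof}

For two components, Theorem~\ref{thm:main} shows that this condition is also necessary. We do not know whether it is necessary for centers that do not lie on a line. We now turn to consequences of Theorem~\ref{thm:main}, beginning with targets that are only required to have finite cost.

\begin{corollary}\label{cor:finite}
Let $\mu$ be as in Theorem~\ref{thm:main}, and assume that the law of $\xi$ has disconnected support. The Kantorovich potentials are unique for every $\nu\in\PC_2(H)$ if and only if
\begin{equation}\label{eq:finite}
  \int_0^\infty\frac{\mathrm dr}{1+\rho_b(e^{-r^2})}=\infty .
\end{equation}
\end{corollary}

\begin{proof}
If the integral converges, apply Theorem~\ref{thm:main} with $q(r)=e^{r^2}$. Assume that it diverges. Any $\nu\in\PC_2(H)$ lies in $\PC_q$ for $q(r)=Me^{r^2/2}$ and some $M\ge1$. For each $\delta>0$ we have $\delta/q(r)\ge e^{-r^2}$ for large $r$, so \eqref{eq:test} holds.
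\end{proof}

\begin{example}[Singular components that are always linked]\label{ex:singular}
Let $\dim H=\infty$. Choose orthonormal eigenvectors $u_j$ of $C$ with $\sigma(u_j)\le e^{-j}$ and put $b=\sum_{j\ge1}\sigma(u_j)u_j$. Then $b\notin E$. The $n$-th partial sum has Cameron--Martin norm $\sqrt n$ and lies within $e^{-n}$ of $b$. Hence $\rho_b(e^{-r^2})\le r+1$, and \eqref{eq:finite} holds. Although $\gamma$ and $\gamma_b$ are mutually singular, their mixtures have unique potentials for all targets in $\PC_2(H)$.
\end{example}

\begin{example}[Brownian motion with a jump]\label{ex:brownian}
Let $\gamma$ be Wiener measure on $H=L^2[0,1]$, let $b=\ind_{[1/2,1]}$, and let $\mu=(\gamma+\gamma_b)/2$. As verified in the appendix,
\begin{equation}\label{eq:brownian}
  \frac1{6\varepsilon}\le\rho_b(\varepsilon)\le\frac1\varepsilon\qquad\text{for }0<\varepsilon\le\frac14 .
\end{equation}
Uniqueness thus holds throughout $\PC_q$ if and only if $\int_0^\infty\mathrm dr/q(r)=\infty$. Consider the bound
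\begin{equation}\label{eq:logtail}
  \nu(|y|>t)\le\exp\big(-t^2/\log^\beta t\big)\qquad\text{for all large }t .
\end{equation}
If $\beta\le2$, each such $\nu$ lies in $\PC_q$ for $q(r)=M(1+r)\log(e+r)$ with $M$ large, so its potentials are unique. If $\beta>2$, take $q(r)=(1+r)\log^{\beta'/2}(e+r)$ with $2<\beta'<\beta$. All members of $\PC_q$ satisfy \eqref{eq:logtail}, and one of them has non-unique potentials. In contrast, if the height $\xi$ of the jump is uniform on $[0,1]$ instead of $\{0,1\}$, the potentials are unique for every $\nu\in\PC_2(H)$.
\end{example}

\begin{example}[Power laws]\label{ex:power}
Let $C$ have eigenvalues $k^{-2\alpha}$ with $\alpha>1/2$, and let $b$ have the corresponding coordinates $k^{-\beta-1/2}$ with $0<\beta<\alpha$. Then $\rho_b(\varepsilon)$ is of order $\varepsilon^{-(\alpha-\beta)/\beta}$ as $\varepsilon\to0$; see the appendix. Tails of order $\exp(-t^s)$ correspond to $q(r)=(1+r)^{2/s}$. They guarantee uniqueness for $\mu=(\gamma+\gamma_b)/2$ if and only if $s\ge2(\alpha-\beta)/\beta$. In particular, every positive exponent occurs as a threshold.
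\end{example}

\paragraph{Differentiability.}
The failure of uniqueness can be detected in a model with one real parameter. Let $\mu_p=(1-p)\gamma+p\gamma_b$, assume that \eqref{eq:test} fails, and let $\nu$ be the target constructed in Section~\ref{sec:proofs} for a weight $p_0\in(0,1)$. In that construction $\gamma(X_0)=\gamma_b(X_1)=1$. By \eqref{eq:ot}, each $f^t=|\cdot|^2/2-\varphi^t$ supplies a subgradient $\int f^t\dif(\gamma_b-\gamma)$ of the convex function $p\mapsto\OT(\mu_p,\nu)$ at $p_0$. By \eqref{eq:family}, these subgradients fill an interval, so the one-sided derivatives at $p_0$ satisfy $D_-<D_+$. If $\hat p_n$ is the mean of $n$ independent Bernoulli variables with parameter $p_0$, the directional delta method shows that $\sqrt n\,(\OT(\mu_{\hat p_n},\nu)-\OT(\mu_{p_0},\nu))$ converges in law to $\max\{D_-W,D_+W\}$, where $W\sim N(0,p_0(1-p_0))$. This limit is not Gaussian.

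\subsection{Full support}

The counterexamples in Theorem~\ref{thm:main} concern Gaussian mixtures, and their targets have disconnected support. Both features can be removed if we are free to choose the shift.

\begin{theorem}[Non-uniqueness, full support]\label{thm:full}
Let $\dim H=\infty$ and let $\mu_0\in\PC_2(H)$ have support $H$. For every unbounded tail profile $q$ and every $\varepsilon\in(0,1]$, there are $b\in H$ with $|b|\le\varepsilon$ and a purely atomic $\nu\in\PC_q$ with $\supp\nu=H$ such that the Kantorovich potentials between $\mu=\frac12\mu_0+\frac12\mu_0(\cdot-b)$ and $\nu$ are not unique.
\end{theorem}

Here each support has a single connected component, so the optimal plans are non-degenerate in the sense of Staudt et al.\ (2022). Moreover, $q$ may tend to infinity as slowly as we like. Together with Proposition~\ref{prop:interior} below, this settles which tail bounds suffice for all fully supported sources.

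\begin{corollary}\label{cor:bounded}
Let $\dim H=\infty$ and let $q$ be a tail profile. The Kantorovich potentials are unique for all $\mu\in\PC_2(H)$ with $\supp\mu=H$ and all $\nu\in\PC_q$ if and only if $q$ is bounded.
\end{corollary}

\section{Interior regularity}\label{sec:interior}

For the quadratic cost on a locally compact complete geodesic space, Lemma~2 and Theorem~5 of Staudt et al.\ (2022) show that Kantorovich potentials are finite and continuous in the interior of $\supp\mu$. If $\supp\mu=H$, a much weaker property already implies uniqueness. The argument is the usual one along chains.

\begin{proposition}\label{prop:interior}
Let $\mu,\nu\in\PC_2(H)$ with $\supp\mu=H$. The Kantorovich potentials are unique if $\supp\nu$ is bounded, or if one Kantorovich potential is bounded below on a non-empty open set.
\end{proposition}

\begin{proof}
Let $\pi$ be optimal and $\Gamma=\supp\pi$. The projection $D$ of $\Gamma$ onto the first factor is dense in $H$. We claim that each point of $H$ has a neighborhood $U$ for which $\{y\mid(x,y)\in\Gamma,\ x\in U\}$ is bounded. This is clear if $\supp\nu$ is bounded. In the other case, some Brenier potential is bounded above on a ball. Its domain is convex and dense and has an interior point, so it is all of $H$. This potential is then locally Lipschitz, and the claim follows because its subdifferential contains $\Gamma$.

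Let $\varphi$ and $\psi$ be Brenier potentials, $u=\varphi-\psi$, and $x,x'\in D$. By compactness of the segment $[x,x']$, there is $L$ such that $|y|\le L$ whenever $(z,y)\in\Gamma$ and $z$ is close enough to the segment. For large $N$, choose $(x_i,y_i)\in\Gamma$ with $x_0=x$, $x_N=x'$, and $|x_i-x-\frac iN(x'-x)|\le N^{-2}$. The increments of both $\varphi$ and $\psi$ from $x_{i-1}$ to $x_i$ lie between $\ip{y_{i-1}}{x_i-x_{i-1}}$ and $\ip{y_i}{x_i-x_{i-1}}$. Therefore
\[
  |u(x')-u(x)|\le\sum_{i=1}^N\ip{y_i-y_{i-1}}{x_i-x_{i-1}}\le\frac{\ip{y_N-y_0}{x'-x}+4L}{N}\longrightarrow0 .
\]
Thus $u$ is constant on $D$, and hence $\mu$-almost surely.
\end{proof}

In the counterexamples of Theorems~\ref{thm:main} and~\ref{thm:full}, the closed sets $\{\varphi\le n\}$ must therefore have empty interior, for every Brenier potential $\varphi$. By Baire's theorem, every Kantorovich potential equals $-\infty$ on a dense $G_\delta$ set. So neither the continuity nor the uniqueness that follows from interior regularity survives the loss of local compactness.

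\section{Proofs of the main results}\label{sec:proofs}

We first prove the two directions of Theorem~\ref{thm:main} and then turn to Theorem~\ref{thm:full}.

\begin{proof}[Proof of Theorem~\ref{thm:main}, sufficiency]
Let $\nu\in\PC_q$ and let $\varphi$ and $\psi$ be Brenier potentials. Apply Lemma~\ref{lem:average} with $m$ the law of $\xi b$, and let $D$ be the set of all $s$ in the support of the law of $\xi$ with $sb\in A$. Then $\xi\in D$ almost surely. It suffices to show that $k(s)=\kappa(sb)=G_\varphi(sb)-G_\psi(sb)$ is constant on $D$.

If \eqref{eq:test} holds, all multiples of $b$ are $q$-bridgeable. For $s,s'\in D$, Proposition~\ref{prop:contact} with $a=sb$ and $z=s'b$ gives $k(s')=k(s)$.

If the support of the law of $\xi$ is connected, it is an interval in which $D$ is dense. By Lemma~\ref{lem:average}, the convex functions $s\mapsto G_\varphi(sb)$ and $s\mapsto G_\psi(sb)$ have a common subgradient $\tau(s)$ at each $s\in D$, and $\tau$ is non-decreasing. For $s_0<\dots<s_N$ in $D$, we obtain
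\[
  |k(s_N)-k(s_0)|\le\sum_{i=1}^N\big(\tau(s_i)-\tau(s_{i-1})\big)(s_i-s_{i-1})\le\big(\tau(s_N)-\tau(s_0)\big)\max_i(s_i-s_{i-1}).
\]
Refining the partition with fixed endpoints shows that $k$ is constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, necessity]
Assume that the law of $\xi$ has disconnected support and that $b$ is not $q$-bridgeable. Translating $\mu$ only translates the Brenier potentials, and rescaling $b$ does not affect \eqref{eq:test}. We may therefore assume that the events $\{\xi\le0\}$ and $\{\xi\ge1\}$ have positive probabilities with sum one. Fix $\delta>0$ for which the integral in \eqref{eq:test} is finite. We construct the data for Lemma~\ref{lem:separation} with $g=0$ and $S=0$.

\medskip\noindent\textbf{Step 1: dual vectors.}
Let $\varepsilon>0$ satisfy $\rho_b(\varepsilon)>0$. The compact convex set $\frac12\rho_b(\varepsilon)B_E$ does not meet the closed ball of radius $\varepsilon$ around $b$. Strict separation provides $w\in H$ with
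\[
  \tfrac12\rho_b(\varepsilon)\,\sigma(w)<\ip wb-\varepsilon|w| .
\]
In particular $\ip wb>0$. After normalization, we can fix for each such $\varepsilon$ a vector $w(\varepsilon)$ with
\begin{equation}\label{eq:dual}
  \ip{w(\varepsilon)}b=1,\qquad|w(\varepsilon)|\le1/\varepsilon,\qquad\sigma\big(w(\varepsilon)\big)\le2/\rho_b(\varepsilon).
\end{equation}

\medskip\noindent\textbf{Step 2: thresholds.}
Let $Q_n$ be the power of two with $q(2^n)\le Q_n<2q(2^n)$, and put $\rho_n=\rho_b(\delta/Q_n)$. The sequence $(\rho_n)$ is non-decreasing and $\rho_n\ge\rho_b(\delta/q(2^n))$. By Cauchy condensation, $\sum_n2^n/(1+\rho_n)<\infty$. We can thus find $n_0\ge0$ and a non-decreasing sequence $\omega_n\to\infty$ such that $\rho_n>0$ and $\omega_n\ge4$ for $n\ge n_0$, and such that
\[
  \eta_n=\frac{4\,\omega_n2^n}{\rho_n}\qquad\text{satisfies}\qquad\sum_{n\ge n_0}\eta_n\le\frac14 .
\]
For $n\ge n_0$, set $w_n=w(\delta/Q_n)$ and $d_n=w_{n+1}-w_n$. By \eqref{eq:dual}, we have $\ip{d_n}b=0$ and $\sigma(d_n)\le4/\rho_n$. Under $\mu$, the variable $\ip{d_n}x$ is therefore centered Gaussian, and
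\[
  \mu\big(|\ip{d_n}x|>\eta_n\big)\le2\exp(-\omega_n^24^n/2).
\]
Let $N(x)$ be the least $n\ge n_0$ such that $|\ip{d_k}x|\le\eta_k$ for all $k\ge n$. For $a\ge8$, we have $2\sum_{j\ge0}e^{-a4^j}\le3e^{-a}\le e^{-a/2}$. With $a=\omega_n^24^n/2$, this gives
\begin{equation}\label{eq:level}
  \mu(N>n)\le\exp(-\omega_n^24^{n-1})\le\exp(-4^{n+1})\qquad\text{for }n\ge n_0 .
\end{equation}
In particular, $N$ is finite almost surely. Moreover, $\ip{w_n}{Z+\xi b}=\ip{w_n}Z+\xi$ and $\sigma(w_n)\to0$, so $\ell(Z+\xi b)=\xi$ almost surely. The assumptions of Lemma~\ref{lem:separation} on $w_n$ and $\eta_n$ are thus satisfied.

\medskip\noindent\textbf{Step 3: tails of the target.}
Let $T$ be given by \eqref{eq:T}. We have $d_k=0$ unless $Q_{k+1}>Q_k$, and in that case $|d_k|\le2Q_{k+1}/\delta$. The numbers $Q_{k+1}$ that occur in this way are distinct powers of two. Hence, on $\{N\le n\}$,
\[
  |T|\le|w_{n_0}|+\sum_{n_0\le k<n}|d_k|\le\frac{5Q_n}\delta\le\frac{10\,q(2^n)}\delta .
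\]
Put $\lambda=\delta/(10Q_{n_0})$ and $\nu=(\lambda T)_\#\mu$. Then $\lambda|T|\le1$ on $\{N=n_0\}$ and $\lambda|T|\le q(2^n)$ on $\{N\le n\}$.

Given $r\ge0$, let $n$ be the least integer with $n\ge n_0$ and $r<2^{n+1}$. Either $n=n_0$ or $2^n\le r$, and in both cases $\lambda|T|\le q(r)$ on $\{N\le n\}$. By \eqref{eq:level},
\[
  \nu\big(|y|>q(r)\big)\le\mu(N>n)\le\exp(-4^{n+1})\le e^{-r^2}.
\]
Since $\omega_n\to\infty$, we also find for every $p>0$ that
\[
  \int|y|^p\dif\nu\le1+\sum_{n\ge n_0}q(2^{n+1})^p\,\mu(N>n)\le1+\sum_{n\ge n_0}\exp\big(pK(1+4^{n+1})-\omega_n^24^{n-1}\big)<\infty .
\]
Thus $\nu\in\PC_q$ has moments of all orders. It is purely atomic because $T$ takes countably many values. Lemma~\ref{lem:separation} shows that the potentials are not unique.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:full}]
We again use Lemma~\ref{lem:separation}, now with a function $g$ whose slopes are dense in $H$.

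\medskip\noindent\textbf{Step 1: constants.}
Fix a dense sequence $(y_n)_{n\ge1}$ in $H$ and put $L_n=2^n/\varepsilon$. For $n\ge0$, define
\[
  M_n=L_1+\sum_{j=1}^n\big(L_j+L_{j+1}+|y_j|+1\big),\qquad\lambda=1/M_0 .
\]
For $n\ge1$, let $r_n=\sup\{r\ge0\mid q(r)<\lambda M_n\}$, with $\sup\emptyset=0$. This number is finite because $q$ is unbounded. The sequence $a_n=\min\{e^{-r_n^2},\,2^{-n}M_n^{-2}\}$ is positive and non-increasing.

\medskip\noindent\textbf{Step 2: induction.}
We choose orthonormal vectors $e_n$, vectors $v_n$, numbers $t_n>0$, and compact sets $F_n$ with $\mu_0(F_n)>0$. Write $w_n=L_ne_n$, and suppose that all objects with index less than $n$ have been chosen.

Along a fixed orthonormal basis of $H$, the coordinate functionals tend to zero pointwise and uniformly on compact sets. We can therefore take for $e_n$ an unused basis vector with
\[
  \mu_0\big(|\ip{w_n}z|>4^{-n-1}\big)\le2^{-n-1}a_n,\qquad|\ip{w_n}\cdot|\le4^{-n-1}\ \text{ on }\bigcup_{j<n}F_j .
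\]
Next choose $v_n$ with $|v_n-y_n|\le1/n$ outside the span $V_n$ of $e_1,\dots,e_n,v_1,\dots,v_{n-1}$. Take $t_n>0$ so large that
\[
  \mu_0\big(\ip{v_n}z>t_n-|v_n|\big)\le2^{-n-1}a_n,\qquad\ip{v_n}\cdot<t_n\ \text{ on }\bigcup_{j<n}F_j .
\]
The open set of all $z$ that satisfy
\[
  \ip{v_n}z>t_n,\qquad\ip{v_j}z<t_j\ \text{ for }j<n,\qquad|\ip{w_j}z|<4^{-j-1}\ \text{ for }j\le n
\]
contains a multiple of the component of $v_n$ orthogonal to $V_n$. Since $\mu_0$ has full support, this set contains a compact set $F_n$ of positive mass. This completes the induction.

\medskip\noindent\textbf{Step 3: the transport problem.}
Put $b=\sum_ne_n/L_n$, so that $|b|\le\varepsilon\le1$ and $\ip{w_n}b=1$ for all $n$. Let $n_0=1$ and $\eta_n=4^{-n}/2$, so that $\sum_n\eta_n=1/6$, and define
\[
  g(x)=\sum_n\big(\ip{v_n}x-t_n\big)_+,\qquad S(x)=\sum_nv_n\,\ind\{\ip{v_n}x>t_n\}.
\]
Let $B_n$ be the set of all $z$ with $|\ip{w_n}z|>4^{-n-1}$ or $\ip{v_n}z>t_n-|v_n|$. Then $\mu_0(B_n)\le2^{-n}a_n$. Consequently, $N(z)=\sup(\{0\}\cup\{n\mid z\in B_n\})$ satisfies $\mu_0(N\ge n)\le a_n$ for $n\ge1$ and is finite almost surely.

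If $n>N(z)$ and $x\in\{z,z+b\}$, then $|\ip{d_n}x|=|\ip{d_n}z|\le\eta_n$ and $\ip{v_n}x\le t_n$. For $\mu_0$-almost all $z$, it follows that $\ell(z)=0$ and $\ell(z+b)=1$. It also follows that, at both points $x$, the sum $S(x)$ is finite, $S(x)\in\partial g(x)$, and
\[
  |T(x)+S(x)|\le M_{N(z)} .
\]
Let $\nu=(\lambda(T+S))_\#\mu$, which is purely atomic. Its second moment is at most $1+\lambda^2\sum_{n\ge1}M_n^2a_n<\infty$, so Lemma~\ref{lem:separation} shows that the potentials are not unique.

Given $r\ge0$, let $n$ be the least index with $\lambda M_n>q(r)$. Then $n\ge1$ and $r\le r_n$, and hence
\[
  \nu\big(|y|>q(r)\big)\le\mu_0(N\ge n)\le a_n\le e^{-r^2}.
\]
Thus $\nu\in\PC_q$. Finally, each $z\in F_n$ satisfies $|\ip{w_j}z|\le4^{-j-1}$ for all $j$, and it satisfies $\ip{v_j}z>t_j$ only for $j=n$. Therefore $T=0$ and $S=v_n$ on $F_n$, and $\lambda v_n$ is an atom of $\nu$. These atoms are dense, so $\supp\nu=H$.
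\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}\small
\item Ambrosio, L., N. Gigli, and G. Savar\'e (2008). \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. 2nd ed. Birkh\"auser.
\item del Barrio, E., A. Gonz\'alez-Sanz, and J.-M. Loubes (2024). Central limit theorems for general transportation costs. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 60, 847--873.
\item Benoist, J. and A. Daniilidis (2002). Coincidence theorems for convex functions. \emph{J. Convex Anal.} 9, 259--268.
\item Bernton, E., P. Ghosal, and M. Nutz (2022). Entropic optimal transport: Geometry and large deviations. \emph{Duke Math. J.} 171, 3363--3400.
\item Bhagoji, A. N., D. Cullina, and P. Mittal (2019). Lower bounds on adversarial robustness from optimal transport. \emph{Advances in Neural Information Processing Systems} 32.
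\item Bogachev, V. I. (1998). \emph{Gaussian Measures}. American Mathematical Society.
\item Cuesta, J. A. and C. Matr\'an (1989). Notes on the Wasserstein metric in Hilbert spaces. \emph{Ann. Probab.} 17, 1264--1276.
\item Ford, W. (2026). Quantitative uniqueness of Kantorovich potentials. arXiv:2603.29595.
\item Frank, M. and P. Wolfe (1956). An algorithm for quadratic programming. \emph{Naval Res. Logist. Quart.} 3, 95--110.
\item Gangbo, W. and R. J. McCann (1996). The geometry of optimal transportation. \emph{Acta Math.} 177, 113--161.
\item Gonz\'alez-Sanz, A., M. Hallin, and B. Sen (2023). Monotone measure-preserving maps in Hilbert spaces: existence, uniqueness, and stability. arXiv:2305.11751.
\item Han, B.-X. and Z.-N. Zhu (2026). Stability of Kantorovich potentials via heat kernel regularization. arXiv:2609.39213.
\item Rockafellar, R. T. (1966). Characterization of the subdifferentials of convex functions. \emph{Pacific J. Math.} 17, 497--510.
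\item Santambrogio, F. (2015). \emph{Optimal Transport for Applied Mathematicians}. Birkh\"auser.
\item Staudt, T., S. Hundrieser, and A. Munk (2022). On the uniqueness of Kantorovich potentials. arXiv:2201.08316. Statement numbers refer to the revised version.
\item van der Vaart, A. W. and J. H. van Zanten (2008). Rates of contraction of posterior distributions based on Gaussian process priors. \emph{Ann. Statist.} 36, 1435--1463.
\item Villani, C. (2008). \emph{Optimal Transport: Old and New}. Springer.
\item Yang, Y., L. Nurbekyan, E. Negrini, R. Martin, and M. Pasha (2023). Optimal transport for parameter identification of chaotic dynamics via invariant measures. \emph{SIAM J. Appl. Dyn. Syst.} 22, 269--310.
\item Yun, H. and Y. Zemel (2025). Gaussian optimal transport beyond Brenier's theorem. arXiv:2512.21464.
\end{list}

\appendix
\section{Auxiliary results and omitted proofs}\label{app}

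We begin with the passage from Kantorovich potentials to convex functions.

\begin{proof}[Proof of Lemma~\ref{lem:convex}]
Expanding the square shows that $f$ is $c$-concave if and only if $\varphi=|\cdot|^2/2-f$ is a proper supremum of continuous affine functions. Equivalently, $\varphi$ is proper, convex, and lower semicontinuous. In this case $f^c=|\cdot|^2/2-\varphi^*$, where $\varphi^*$ is the Legendre transform. Both $\varphi$ and $\varphi^*$ have continuous affine minorants, so their integrals are defined in $(-\infty,\infty]$. By Young's inequality, every coupling $\pi$ satisfies
\[
  \int\ip xy\dif\pi\le\int\varphi\dif\mu+\int\varphi^*\dif\nu ,
\]
with equality if and only if $\pi$ is concentrated on $\partial\varphi$. By the duality \eqref{eq:ot} (Villani, 2008, Theorem~5.10), equality holds if and only if both $\pi$ and $f$ are optimal. Both integrals on the right are then finite. Since $\partial\varphi$ is closed, it contains $\supp\pi$.
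\end{proof}

It remains to justify the estimates for $\rho_b$ used in Section~\ref{sec:uniqueness}.

\begin{proof}[Proof of \eqref{eq:brownian}]
The space $E$ consists of the absolutely continuous functions $h$ with $h(0)=0$ and $h'\in L^2[0,1]$, and $|h|_E=|h'|$. Replace the jump of $b$ by a linear ramp on $[1/2,1/2+\varepsilon^2]$. The resulting $h$ satisfies $|b-h|\le\varepsilon$ and $|h|_E=1/\varepsilon$, which gives the upper bound.

For the lower bound, let $a=8\varepsilon^2\le1/2$ and $w=a^{-1}(\ind_{[1/2,1/2+a]}-\ind_{[1/2-a,1/2]})$. Then $\ip wb=1$ and $|w|=1/(2\varepsilon)$. For $h\in E$, the estimate $|h(s+a)-h(s)|\le\sqrt a\,|h|_E$ gives $|\ip wh|\le\sqrt a\,|h|_E$. If $|b-h|\le\varepsilon$, it follows that $1\le1/2+\sqrt8\,\varepsilon|h|_E$, and so $|h|_E\ge1/(6\varepsilon)$.
\end{proof}

\begin{proof}[Proof of the estimate in Example~\ref{ex:power}]
The truncation of $b$ after $n$ coordinates has an error of order $n^{-\beta}$ and a Cameron--Martin norm of order $n^{\alpha-\beta}$. This gives the upper bound. For the lower bound, let $P_n$ project onto the coordinates $n<k\le2n$, so that $|P_nb|$ is of order $n^{-\beta}$. For small $\varepsilon$, choose $n$ of order $\varepsilon^{-1/\beta}$ with $|P_nb|\ge2\varepsilon$. If $|b-h|\le\varepsilon$, then $|h|_E\ge n^\alpha|P_nh|\ge n^\alpha\varepsilon$, which is of order $\varepsilon^{-(\alpha-\beta)/\beta}$.
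\end{proof}

\end{document}
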